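# ON THE BAHADUR REPRESENTATION OF AFFINE EQUIVARIANT MULTIVARIATE QUANTILES

Claude

*Autonomous unpublished manuscript*

Running Head: **Bahadur Representation of $l_p$-Quantiles**

### Abstract

Chakraborty (2001) stated an almost sure Bahadur representation for transformation retransformation $l_p$-quantiles, $1<p<\infty$, of a locally bounded density in dimension $d\ge2$. We give a short proof for $p=2$ and $p\ge3$, valid for every invertible transformation matrix. It uses one Taylor inequality, three classical limit laws for i.i.d. averages, and convexity. A further argument covers $2<p<3$ for almost every matrix, so the theorem holds with probability one for all $p\ge2$. When $d\ge3$, the remainder improves from $O(\log n/n)$ to $O(\log\log n/n)$. The remaining cases of the original statement are false: for one density it fails with positive probability when $1<p<2$, and at the identity matrix when $2<p<3$. For $1<p<2$ we prove a slower rate, assuming also that the transformed marginal densities are bounded near the quantile.

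**Keywords and Phrases:** Bahadur representation, convexity, geometric quantiles, $l_p$-quantiles, transformation-retransformation.

## 1 Introduction

Since Bahadur (1966), it has been standard to study a sample quantile by approximating it with an average of independent terms. Chaudhuri (1992, 1996) did this for the spatial median and for geometric quantiles, which are defined through the Euclidean norm. Chakraborty (2001) replaced that norm by an $l_p$-norm and obtained affine equivariance from the transformation retransformation (TR) method of Chakraborty and Chaudhuri (1996). His main large sample result, Theorem 3.2 of that paper, asserts a linear representation for every $1<p<\infty$, with almost sure remainder $O(\log n/n)$ if $d\geq 3$ and $o(n^{-\beta})$ for all $\beta<1$ if $d=2$. His companion result for $p=1$ is Bahadur's theorem applied to each coordinate, and we do not discuss it.

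The difficulty is to control the estimating function uniformly near the population quantile. Chakraborty, following Chaudhuri, first bounds the estimate using Koltchinskii (1997), then derives a preliminary rate, and then bounds the random and the deterministic errors over a fine lattice. Niemiro (1992) and Bose (1998) shorten such arguments by convexity, but still need probability bounds on finite nets. He and Shao (1996) use chaining. Koltchinskii (1994) and Arcones (1998) made finer studies of the Euclidean remainder, and we claim no novelty for our rates when $p=2$.

The proof below has no net, exponential inequality or empirical process, and no separate step for consistency. The Taylor error of each observation is bounded, for all displacements at once, by a power of the displacement times an integrable variable. It is then enough to apply classical limit laws to three fixed averages and to use convexity at a single point. Both devices have a history. Pointwise expansions of the Euclidean norm with inverse moment bounds appear in Bai, Chen, Miao and Rao (1990), Möttönen, Nordhausen and Oja (2010) and Romon (2022), where they serve for approximations in probability. The convexity step is a gradient form of Lemma 2 of Hjort and Pollard (1993). We combine them to get almost sure rates for $l_p$-norms.

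The original statement cannot be proved in its entirety, because part of it is false. For $p<3$, $p\ne2$, the third derivatives of the $l_p$-norm blow up along the coordinate hyperplanes, and a locally bounded density may put too much mass near them. A dependence of the remainder on $p$ is familiar from $L_p$ regression (Arcones, 1996). We settle the statement for every $p$, both when it is read for every transformation matrix and when it is read for almost every one.

Section 2 contains the definitions, Section 3 the positive results and Section 4 the counterexample. Proofs are collected in the Appendix. For $p=2$ and $p\ge3$, the whole argument is in Section 5.1.

## 2 $l_p$-Quantiles And Transformation Retransformation

Throughout, $d\ge2$, $1<p<\infty$ and $1/p+1/q=1$. We write $|\cdot|$ for the Euclidean and operator norms, and $c,C$ for positive constants that may change from line to line. The observations $X_1,X_2,\ldots$ are i.i.d. copies of a vector $X$ whose density $h$ is bounded on compact subsets of $\mathbb R^d$.

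Fix indices $\alpha=\{i_0,\ldots,i_d\}$, and let $A=\mathbf X(\alpha)$ be the matrix with columns $X_{i_j}-X_{i_0}$, $1\le j\le d$. This matrix has a density, so it is almost surely invertible. We condition on the observations indexed by $\alpha$, treat $A$ as fixed, and put $B=A^{-1}$. For $\|u\|_q<1$, let $v=\|u\|_q\,Bu/\|Bu\|_q$, with $v=0$ if $u=0$. Set $\Phi(x)=\|x\|_p+v^Tx$. The sample and population TR $l_p$-quantiles are

$$
\hat Q_n\in\arg\min_{z}\sum_{i\le n,\ i\notin\alpha}\Phi(B(X_i-z)),\qquad
Q=\arg\min_{z}E\{\Phi(B(X-z))-\Phi(BX)\}.
$$

Let $\nu(x)$ have coordinates $\operatorname{sign}(x_j)|x_j|^{p-1}$. The gradient and the Hessian of the $l_p$-norm are

$$
\varphi(x)=\frac{\nu(x)}{\|x\|_p^{p-1}},\qquad
\Psi(x)=\frac{p-1}{\|x\|_p^{p-1}}\left[\operatorname{diag}(|x_j|^{p-2})-\frac{\nu(x)\nu(x)^T}{\|x\|_p^p}\right]. \tag{2.1}
$$

The Hessian exists for $x\neq0$ if $p\ge2$, and off the coordinate hyperplanes if $p<2$. With $\varphi(0)=0$, the function $\varphi$ is bounded and is a subgradient of the norm everywhere. The functions $\varphi$ and $\Psi$ are homogeneous of degrees $0$ and $-1$.

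The following fact is standard (cf. Kemperman, 1987). We include its proof in the Appendix.

**Fact 2.1** *(a) Both minima are attained, and $Q$ is the unique solution of $E\varphi(B(X-Q))+v=0$.*

*(b) If $Y$ has a density and $E|\Psi(Y)|<\infty$, then $E\Psi(Y)$ is positive definite.*

## 3 Large Sample Properties: Main Results

Put $Y=B(X-Q)$ and $D=E\Psi(Y)$. When $D$ is finite, define $R_n$ by

$$
\hat Q_n-Q=n^{-1}AD^{-1}\sum_{i\le n,\ i\notin\alpha}\{\varphi(B(X_i-Q))+v\}+R_n. \tag{3.1}
$$

This is the remainder in Chakraborty's theorem.

**Theorem 3.1 (Bahadur type representation)** *Let $h$ be bounded on compact sets, $d\ge2$ and $\|u\|_q<1$. Suppose that either*

*(a) $p=2$ or $p\ge3$, and $A$ is any invertible matrix; or*

*(b) $2<p<3$, and $A$ lies outside a Lebesgue null set depending on $h$, $p$ and $u$.*

*Then $D$ is finite and positive definite. Almost surely, $R_n=O(\log\log n/n)$ if $d\ge3$, and $R_n=o(n^{-\beta})$ for every $\beta<1$ if $d=2$.*

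Since $\mathbf X(\alpha)$ has a density, the exceptional set in (b) has probability zero. One more assumption removes it and also gives a result for $p<2$.

**Theorem 3.2** *Let $h$ be bounded on compact sets, $d\geq2$, $\|u\|_q<1$, and let $A$ be invertible. Suppose that each coordinate of $Y$ has a density bounded near zero. If $2<p<3$, the conclusions of Theorem 3.1 hold. If $1<p<2$, then $D$ is finite and positive definite, and almost surely $R_n=o(n^{-\beta})$ for every $\beta<p/2$.*

We do not claim that $p/2$ is the best exponent under this extra assumption. In both theorems $R_n=o(n^{-1/2})$, so the central limit theorem gives the following.

**Corollary 3.3** *Under the assumptions of Theorem 3.1 or 3.2, and conditionally on $A$, the vector $\sqrt n(\hat Q_n-Q)$ is asymptotically normal with mean zero and dispersion matrix $AD^{-1}\operatorname{Cov}\{\varphi(Y)\}D^{-1}A^T$.*

## 4 A Counterexample

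We place small balls along a sequence of segments that recede to infinity. Put

$$
N_k=2^{(k!)^2},\qquad \rho_k=N_k^{-k},\qquad w_k=\rho_{k-1}^2 .
$$

All that matters about this choice is that the scales are widely separated. In particular,

$$
k,\quad 1/\rho_{k-1}\quad\text{and}\quad 1/w_k\quad\text{are all } N_k^{o(1)},\qquad N_k=\rho_k^{-o(1)}. \tag{4.1}
$$

Let $k_0$ be large, depending only on $d$. For each $k\ge k_0$, with probability $w_k$ draw $X$ from *layer $k$*:

$$
X=\pm k\{(J/N_k,1,\ldots,1)^T+\rho_kV\}.
$$

Here the sign is fair, $J$ is uniform on the integers in $[-N_k,N_k]$, $V$ is uniform on the Euclidean unit ball, and the three are independent. With the remaining probability draw $X$ uniformly from the *base* $[1,3]^d\cup[-3,-1]^d$.

A compact set meets only finitely many layers, so the density $h$ is bounded on compact sets. Take $u=0$. By symmetry, $Q=0$ for every $A$.

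**Theorem 4.1** *For this density and $u=0$, the following hold in each dimension $d\ge2$.*

*(a) If $1<p<2$, then with positive probability $\mathbf X(\alpha)$ is a matrix for which $D$ is finite but $R_n$ is not $o_P(n^{-\beta})$ for any $\beta>p/2$.*

*(b) If $2<p<3$ and $A=I$, then $D$ is finite but $R_n$ is not $o_P(n^{-\beta})$ for any $\beta>(p-1)/2$.*

Both thresholds are below one, so the rates stated by Chakraborty fail in these cases. As an assertion about all locally bounded densities, his theorem is therefore true for every matrix exactly when $p=2$ or $p\ge3$. It is true for almost every matrix exactly when $p\ge2$.

## 5 Appendix: The Proofs

### 5.1 The main argument

**Proof of Fact 2.1:** (a) The population criterion is finite and convex. It is at least

$$
(1-\|v\|_q)\|Bz\|_p-2E\min(\|BX\|_p,\|Bz\|_p),
$$

and the expectation here is $o(|z|)$ as $|z|\to\infty$. So the minimum is attained, and the same bound applies to the empirical distribution. The criterion is strictly convex, because the $l_p$ triangle inequality is strict for linearly independent vectors and $X$ almost surely avoids any given line. By dominated convergence, its gradient is $-B^T\{E\varphi(B(X-z))+v\}$.

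(b) Let $\xi\neq0$, and let $x$ have no zero coordinate. By (2.1) and the Cauchy–Schwarz inequality, $\xi^T\Psi(x)\xi>0$ unless $x$ is parallel to $\xi$. The excluded $x$ form a null set. $\square$

Put $m=n-d-1$, and list the vectors $B(X_i-Q)$, $i\notin\alpha$, as $Y_1,\ldots,Y_m$. They are i.i.d. copies of $Y$, which has a locally bounded density. Define

$$
T_m=B(\hat Q_n-Q),\qquad g_m(t)=\frac1m\sum_{i=1}^m\varphi(Y_i-t)+v,\qquad L_m=D^{-1}g_m(0).
$$

Then $T_m$ minimizes the convex function $m^{-1}\sum_i\Phi(Y_i-t)$, which has subgradient $-g_m(t)$ at $t$. Hence

$$
(T_m-t)^Tg_m(t)\ge0\quad\text{for every }t. \tag{5.1}
$$

Also, by (3.1),

$$
R_n=A(T_m-L_m)+(d+1)n^{-1}AL_m. \tag{5.2}
$$

Let $\varepsilon_m=(\log\log m/m)^{1/2}$. We use three classical results on the average of $m$ i.i.d. copies of a centered variable $\zeta$ (see Chow and Teicher, 1997). Almost surely, this average is

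- $o(1)$ if $E|\zeta|<\infty$ (strong law);
- $o(m^{1/r-1})$ if $E|\zeta|^r<\infty$ and $1<r<2$ (Marcinkiewicz–Zygmund law);
- $O(\varepsilon_m)$ if $E\zeta^2<\infty$ (law of the iterated logarithm).

Denote the Taylor error by

$$
e(x,t)=\varphi(x-t)-\varphi(x)+\Psi(x)t .
$$

**Lemma 5.1** *Let $1<r\le2$. Suppose that $EK(Y)<\infty$ for a function $K$ such that, for almost every $x$,*

$$
|\Psi(x)|^r\le K(x)\qquad\text{and}\qquad |e(x,t)|\le K(x)|t|^r\ \text{ for all }t. \tag{5.3}
$$

*Then $D$ is finite and positive definite, and $R_n=O(\varepsilon_n^r)$ almost surely.*

**Proof:** The claim about $D$ follows from Fact 2.1(b). Let $H_m$ and $K_m$ be the averages of $\Psi(Y_i)$ and $K(Y_i)$. The vector $\varphi(Y)+v$ is bounded and centered, $E|\Psi(Y)|^r<\infty$, and $1-1/r\ge(r-1)/2$. So the three laws give, almost surely,

$$
L_m=O(\varepsilon_m),\qquad H_m-D=O(\varepsilon_m^{r-1}),\qquad K_m=O(1).
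$$

Fix such a sample sequence. Averaging (5.3), we get for all $t$ with $|t-L_m|\le\varepsilon_m$,

$$
|g_m(t)-D(L_m-t)|\le|H_m-D|\,|t|+K_m|t|^r\le C\varepsilon_m^r. \tag{5.4}
$$

If $T_m\ne L_m$, let $\xi$ be the unit vector pointing from $L_m$ to $T_m$. Put

$$
s=\min(\tfrac12|T_m-L_m|,\ \varepsilon_m),\qquad t=L_m+s\xi.
$$

Since $T_m-t$ is a positive multiple of $\xi$, (5.1) and (5.4) give

$$
0\le\xi^Tg_m(t)\le-s\,\xi^TD\xi+C\varepsilon_m^r.
$$

Thus $s=O(\varepsilon_m^r)$. As $r>1$, we have $s<\varepsilon_m$ for large $m$, and then $|T_m-L_m|=2s$. The result follows from (5.2). $\square$

**Proof of Theorem 3.1(a):** We check (5.3) with $K(x)=C|x|^{-r}$, for any $1<r\le2$. By homogeneity we may take $|x|=1$. For $p=2$ or $p\ge3$, formula (2.1) shows that $\Psi$ is bounded and Lipschitz on the shell $1/2\le|y|\le3/2$. Hence $|e(x,t)|\le C|t|^2$ for $|t|\le1/2$. Since $\varphi$ is bounded, $|e(x,t)|\le C|t|$ for $|t|>1/2$. In both cases $|e(x,t)|\le C|t|^r$.

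The density of $Y$ is bounded near the origin, so $E|Y|^{-r}<\infty$ for $r<d$. Apply Lemma 5.1 with $r=2$ if $d\ge3$, and with $\max(1,2\beta)<r<2$ if $d=2$. $\square$

### 5.2 The other values of $p$

Only the function $K$ has to change. Write $\mu(x)=\min_j|x_j|$, and let $Y^{(j)}$ be the $j$-th coordinate of $Y$.

**Lemma 5.2** *Let $p\in(1,2)\cup(2,3)$, $1<r\le2$ and $a=\max(0,r+1-p)$.*

*(a) Whenever $\mu(x)>0$, (5.3) holds with $K(x)=C|x|^{a-r}\mu(x)^{-a}$.*

*(b) Suppose that $a<1$, $r<d$, and that for some $M$,*

$$
E\big[|Y^{(j)}|^{-a};\ |X|>M\big]<\infty,\qquad 1\le j\le d. \tag{5.5}
$$

*Then $EK(Y)<\infty$.*

**Proof:** (a) Take $|x|=1$ and write $\mu=\mu(x)$. On the shell $1/2\le|y|\le3/2$, formula (2.1) shows that the derivatives of $\Psi$ are $O(\mu(y)^{p-3})$. So for $|t|\le\mu/2$,

$$
|e(x,t)|\le C\mu^{p-3}|t|^2\le C\mu^{p-1-r}|t|^r\le C\mu^{-a}|t|^r.
$$

Let $2<p<3$. On the shell, $\Psi$ is bounded and Hölder continuous of order $p-2$. For $\mu/2<|t|\le1/2$, this gives $|e(x,t)|\le C|t|^{p-1}\le C\mu^{-a}|t|^r$. For $|t|>1/2$, we have $|e(x,t)|\le C|t|\le C|t|^r$.

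Let $1<p<2$. Now $\varphi$ is bounded, and is Hölder continuous of order $p-1$ on the shell. Hence

$$
|\varphi(x-t)-\varphi(x)|\le C|t|^{p-1},\qquad |\Psi(x)|\le C\mu^{p-2}\qquad(|x|=1). \tag{5.6}
$$

For $|t|>\mu/2$, this gives $|e(x,t)|\le C\mu^{p-2}|t|\le C\mu^{-a}|t|^r$. The bound on $|\Psi|^r$ holds because $r(2-p)\le a$.

(b) In polar coordinates, $K$ is seen to be locally integrable when $r<d$ and $a<1$. So bounded sets contribute a finite amount to $EK(Y)$. For $|y|\ge1$, we have $K(y)\le C\sum_j|y_j|^{-a}$, and (5.5) applies. $\square$

**Proof of Theorem 3.2:** The assumption on the marginals gives (5.5) for every $a<1$. If $p>2$, then $a<1$ for all $r\le2$, and we choose $r$ as in the proof of Theorem 3.1(a). If $p<2$, then $a<1$ for all $r<p$, and we choose $\max(1,2\beta)<r<p$. Lemmas 5.1 and 5.2 complete the proof. $\square$

**Proof of Theorem 3.1(b):** It suffices to prove (5.5) with $a=3-p$ for almost every $B$. Indeed, this implies (5.5) for all smaller $a\geq0$, and matrix inversion preserves null sets.

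We first show that $Q=Q(B)$ is continuously differentiable. By Fact 2.1, it is the unique zero in $z$ of

$$
G(B,z)=E\varphi(B(X-z))+v(B).
$$

The function $v(B)$ is $C^1$. Since $p>2$, the first derivatives of the integrand in $(B,z)$ are continuous for $z\ne X$, and are locally bounded by $C(1+|X-z|^{-1})$. They are locally uniformly integrable, because $E|X-z|^{-3/2}$ is locally bounded in $z$. Thus $G$ is $C^1$. Its derivative in $z$ at $Q$ is $-DB$, which is invertible by Fact 2.1(b). The implicit function theorem now applies.

Fix a closed cube $\mathcal C$ of invertible matrices, with edges parallel to the axes. Let $b_j^T$ be the $j$-th row of $B$, and put $\psi(B)=b_j^T(x-Q(B))$. Uniformly in $x$ and in $B\in\mathcal C$,

$$
\partial\psi/\partial b_{jl}=x_l+O(1).
$$

Choose $l$ to maximize $|x_l|$. There is an $M$ such that, for $|x|>M$, this derivative has constant sign and modulus at least one on $\mathcal C$. Since $a<1$, integrating first in $b_{jl}$ gives

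$$
\int_{\mathcal C}|b_j^T(x-Q(B))|^{-a}\,dB\le C\qquad\text{for all }|x|>M.
$$

Integrate against $h(x)\,dx$. By Fubini's theorem, (5.5) holds for almost every $B\in\mathcal C$. Countably many such cubes cover the invertible matrices. $\square$

### 5.3 The counterexample

Nothing in this subsection is needed for the positive results. We write $\asymp$ for equality up to bounded positive factors.

**Proof of Theorem 4.1:** Let $\mathcal U$ be a small ball of matrices around $I$, depending only on $d$. Because of the base, $\mathbf X(\alpha)^{-1}$ has a positive density on $\mathcal U$. For $B\in\mathcal U$, put $\sigma=-(b_{12}+\cdots+b_{1d})/b_{11}$. We may assume that $|\sigma|\le1/2$, $b_{11}\ge1/2$ and $|b_1|\le2$.

On the base, all coordinates of $Y=BX$ have modulus $\asymp1$. On layer $k$,

$$
|Y|\asymp|Y^{(j)}|\asymp k\quad(j\ge2),\qquad Y^{(1)}=\pm k\{b_{11}(J/N_k-\sigma)+\rho_kb_1^TV\}.
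$$

Thus $|Y|\ge c$ and $\mu(Y)\ge c|Y^{(1)}|$. Lemma 5.2(a) with $r=2$ gives

$$
|e(Y,t)|\le C|Y|^{1-p}|Y^{(1)}|^{p-3}|t|^2. \tag{5.7}
$$

In each part below, $D$ will be finite. Suppose, for a contradiction, that $R_n=o_P(n^{-\beta})$ with $\beta$ in the stated range. Then $\beta>1/2$, and we may assume $\beta<1$. By (5.2),

$$
T_m-L_m=o_P(m^{-\beta}). \tag{5.8}
$$

Write $T=T_m=\eta\tau$ with $\eta=m^{-1/2}$. The base makes $\operatorname{Cov}\{\varphi(Y)\}$ nonsingular, so $\tau$ has a nondegenerate normal limit. With probability tending to one, $T$ is not a data point, and so $g_m(T)=0$. For any Borel set $S$, we then have $D(T-L_m)=I_1+I_2+I_3+I_4$, where

$$
\begin{aligned}
I_1&=E[\Psi(Y);Y\in S]\,T, &
I_2&=\frac1m\sum_{Y_i\in S}\{\varphi(Y_i-T)-\varphi(Y_i)\},\\
I_3&=\Big\{E[\Psi(Y);Y\notin S]-\frac1m\sum_{Y_i\notin S}\Psi(Y_i)\Big\}T,\quad &
I_4&=\frac1m\sum_{Y_i\notin S}e(Y_i,T).
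\end{aligned}
$$

We let $k\to\infty$ with sample sizes $m\le1/\rho_k$. Then $m\sum_{j>k}w_j\to0$, so layers beyond $k$ may be ignored in $I_2$ and $I_4$. Averages of nonnegative terms will be bounded by Markov's inequality. Write $N=N_k$.

*(a) Let $1<p<2$.* Let $\delta_k$ be the distance from $\sigma$ to $\mathbb Z/N_k$. Consider the matrices $B\in\mathcal U$ for which

$$
\delta_k\ge8\rho_k\ \text{ for all }k\ge k_0,\qquad \liminf_kN_k\delta_k=0,\qquad E|Y^{(1)}|^{p-2}<\infty.
$$

Under Lebesgue measure on $\mathcal U$, the law of $\sigma$ is absolutely continuous. The first condition excludes a set of $\sigma$ of length $O(\sum_{k\ge k_0}N_k\rho_k)$, so it holds on a set of positive measure once $k_0$ is large. The second holds almost everywhere by the theorem of Weyl (1916): for distinct integers $N_k$, the sequence $N_k\sigma$ is equidistributed modulo one for almost every $\sigma$. The third holds almost everywhere by Fubini's theorem, since $\int_{\mathcal U}|b_1^Tx|^{p-2}dB\le C$ for $|x|\ge1$. So these matrices have positive probability. Fix one of them.

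By (5.6) and homogeneity, $|\Psi(Y)|\le C|Y^{(1)}|^{p-2}$, so $D$ is finite. On layer $k$, the first condition gives $|Y^{(1)}|\asymp k|J/N-\sigma|$. Pass to a subsequence along which $N\delta_k\to0$, and take

$$
m=\lceil(N/k)^2\rceil,\qquad S=\{y:|y_1|\le\eta\},\qquad \theta=w_kN^{-p}=m^{-p/2-o(1)}.
$$

The base and the earlier layers have $|Y^{(1)}|\ge c\rho_{k-1}$. By (4.1), they miss $S$ for large $k$. Layer $k$ meets $S$ for only boundedly many $J$. Hence (5.6) gives

$$
I_2=O_P\big(w_kN^{-1}(\eta/k)^{p-1}\big)=O_P(\theta).
$$

Since $E[|\Psi(Y)|^2;Y\notin S]\le C\eta^{p-2}E|\Psi(Y)|$, Chebyshev's inequality gives $I_3=O_P(\eta^{1+p/2})=o_P(\theta)$. By (5.7) and $p-3<-1$,

$$
I_4=O_P\Big(\rho_{k-1}^{p-3}\eta^2+\theta\sum_{J:\,|J-N\sigma|\ge c}|J-N\sigma|^{p-3}\Big)=O_P(\theta).
$$

For $I_1$, recall that $\Psi$ is nonnegative definite, and keep only the part of layer $k$ with $J$ nearest to $N\sigma$. This part has mass $w_k/(2N+1)$ and lies in $S$ for large $k$. On it, (2.1) gives

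$$
t^T\Psi(Y)t\ge k^{-1}(c\,\delta_k^{p-2}t_1^2-C|t|^2).
$$

Therefore

$$
|I_1|\ge\frac{T^TI_1}{|T|}\ge\theta\Big\{c(N\delta_k)^{p-2}\frac{\tau_1^2}{|\tau|}-C|\tau|\Big\}.
$$

The expression in braces tends to infinity in probability, and hence so does $|T-L_m|/\theta$. This contradicts (5.8), because $\beta>p/2$.

*(b) Let $2<p<3$ and $B=I$.* Now $\Psi(Y)$ is bounded, so $D$ is finite. Let $S$ consist of the two balls of layer $k$ with $J=0$, and take

$$
m=1/\rho_k,\qquad \theta=w_kN^{-1}(\eta/k)^{p-1}=m^{-(p-1)/2-o(1)}.
$$

Chebyshev's inequality gives $I_3=O_P(\eta^2)$. On the base and the layers up to $k$, outside $S$, the integral of $|Y^{(1)}|^{p-3}$ is at most $C(\rho_{k-1}^{p-3}+N^{3-p})$. Here we use $E|V^{(1)}|^{p-3}<\infty$. By (5.7) and (4.1), $I_4=O_P(\eta^{2-o(1)})$. Since $p-1<2$, both $I_3$ and $I_4$ are $o_P(\theta)$.

Now consider first coordinates. On $S$ we have $|y_1|\le k\eta^2$, so the first row of $\Psi(y)$ is $O(\eta^{2(p-2)})$. The first coordinate of $I_1$ is thus $O_P(\eta^{2p-3})=o_P(\theta)$.

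On $S$ we also have $\varphi_1(y)=O(\eta^{2(p-1)})=o(\theta)$. With probability tending to one, $|\tau_1|\ge2k\eta$ and $|T|\le1$. In that event, for every $y\in S$, the number $\varphi_1(y-T)$ has the sign of $-\tau_1$ and modulus at least $c(\eta|\tau_1|/k)^{p-1}$. The number of observations in $S$ is binomial with mean $mw_k/(2N+1)\to\infty$. Hence the first coordinate of $I_2$ has modulus at least $c\theta|\tau_1|^{p-1}-o_P(\theta)$.

It follows that

$$
|T-L_m|\ge c\theta|\tau_1|^{p-1}-o_P(\theta).
$$

This contradicts (5.8), because $\beta>(p-1)/2$. $\square$
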